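\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bz}{\bar{z}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bv}{\bar{v}}
\newcommand{\EF}{\mathcal{E}_F}
\newcommand{\HF}{\mathcal{H}_F}
\newcommand{\cco}{\overline{\operatorname{conv}}^{*}}
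\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\WMax}{WMax}

\title{A Short Proof of the Fermat Rule for Set Optimization Problems with Lipschitzian or Convex Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouza, Quintana, Tammer and Tuan obtained coderivative optimality conditions for set optimization problems with the lower less and the upper less relations. We give a short proof of these conditions in their full generality. First, we estimate the generalized gradient of a marginal function by minimizing along a segment and applying the fuzzy sum rule. Then, we prove one Fermat rule for a pair of set-valued mappings. The two set relations correspond to keeping one or the other mapping constant. The convex case of the lower less relation is settled by separating a segment from the epigraph. In each of the two convex statements, one assumption turns out to be unnecessary.
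\end{abstract}

\noindent{\small\textbf{Key Words:} set optimization, set relations, Fermat rule, coderivative, marginal function}

\vspace{1ex}
\noindent{\small\textbf{Mathematics subject classifications (MSC 2020):} 49J53, 90C29, 90C46, 90C48}

\section{Introduction}

In the set approach to set optimization, the values of a set-valued objective mapping are compared as whole sets. The usual comparisons are the lower less and the upper less relations of Kuroiwa \cite{Kuroiwa}; see \cite{KTZ} for an account of the field. The necessary optimality conditions known for this approach fall broadly into two groups:

\begin{itemize}
\item Conditions in the primal space.

These use a directional derivative of the objective mapping, built for instance from a difference of sets \cite{Jahn2015} or from a distance of Hausdorff type \cite{Ha}.

\item Conditions in the dual space.

Mappings with compact values are treated in \cite{AO}, mappings with finitely many smooth selections in \cite{BQTdescent}, and ideal solutions in \cite{DF}. Bouza, Quintana, Tammer and Tuan \cite[Theorems 6.5 and 6.6]{BQTT} proved a Fermat rule in terms of limiting coderivatives for both relations. It has a convex version and a Lipschitzian version, and in the latter the values need not be convex or compact.
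\end{itemize}

Our subject is the proof of this last result. In \cite{BQTT}, each relation is scalarized by a sup-inf functional, and the four resulting cases are analyzed one by one. The analysis applies the theorem on limiting subgradients of marginal functions \cite[Theorem 3.38]{Mor} four times and its convex counterpart twice. It also uses the representation of Clarke's generalized gradient by limiting subgradients \cite[Theorem 3.57]{Mor}, the subdifferential formula for a supremum of convex functions, and a theorem on the Lipschitz continuity of cone-convex set-valued mappings. We know of no other proof in this generality.

The proof below uses none of these five results. Apart from basic facts on convex functions, generalized gradients and Asplund spaces, it relies only on the fuzzy sum rule, on which the first and third of them already depend. There are three simplifications:

\begin{itemize}
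\item For either relation, minimality says that an inclusion $P(x)\subseteq Q(x)+\Int C$ fails, where $P$ and $Q$ agree at the reference point and $C$ is the ordering cone or its negative. One argument for the pair $(P,Q)$ therefore covers three of the four cases.

\item The optimality conditions involve only closed convex hulls, so it suffices to produce one multiplier for each direction. This is done by minimizing a continuous function over a compact interval. No limiting subdifferential has to be estimated.

\item The fourth case, the convex one for the lower less relation, needs no scalarization. For each feasible direction, a hyperplane separating a segment from the epigraph provides the multiplier.
\end{itemize}

Several ingredients come from earlier work. We keep the sup-inf functionals of \cite{BQTT} (see also \cite{HR}), because the hypotheses of the theorems refer to their solution maps. Turning the supremum into an infimum through the symmetry of Clarke's gradient is also taken from \cite{BQTT}; compare \cite{DMZ}. The estimate in Lemma \ref{lem:marginal} is a known consequence of \cite[Theorems 3.38 and 3.57]{Mor}; see also \cite[Remark 3.9]{BQTmarginal}. Our direct proof of it combines the Rolle-type argument behind the mean value theorems of Lebourg \cite[Theorem 2.3.7]{Clarke} and Zagrodny \cite{Zagrodny} with Clarke's exact penalization \cite[Proposition 2.4.3]{Clarke}.

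Section \ref{sec:prelim} fixes the notation and states the results that we quote. Section \ref{sec:marginal} contains the estimate for marginal functions, and Section \ref{sec:pairs} the Fermat rule for pairs. The separation argument is given in Section \ref{sec:convex}. In Section \ref{sec:opt} we deduce the optimality conditions and give an example, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The dual of a Banach space $X$ is written $X^*$, and $\B$ is the closed unit ball of the space at hand. For a nonempty set $A\subseteq X^*$, let $\sigma_A(d):=\sup_{x^*\in A}\langle x^*,d\rangle$ and let $\cco A$ be the weak$^*$ closed convex hull of $A$. By the separation theorem,
\begin{equation}\label{eq:HB}
\cco A=\{x^*\in X^*\mid \forall\, d\in X:\ \langle x^*,d\rangle\le\sigma_A(d)\}.
\end{equation}
A set is locally closed around one of its points if its intersection with some neighborhood of that point is closed. The following setting is in force throughout.

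\begin{Assumption}\label{ass:1}
$X$ and $Y\neq\{0\}$ are Banach spaces, $K\subseteq Y$ is a closed, convex and pointed cone, and $e\in\Int K$. The set $\Omega\subseteq X$ is closed, $\bx\in\Omega$, and $F:X\rightrightarrows Y$ satisfies $\Omega\subseteq\Int\dom F$.
\end{Assumption}

We put $\EF(x):=F(x)+K$, $\HF(x):=F(x)-K$ and $\epi F:=\gph\EF$. The cone $K^*$ consists of the functionals in $Y^*$ that are nonnegative on $K$.

\begin{Definition}
Let $A,B\subseteq Y$.
\begin{enumerate}
\item The minimal and the weakly minimal elements of $A$ form the sets
\begin{align*}
\Min(A,K)&:=\{y\in A\mid A\cap(y-K)=\{y\}\},\\
\WMin(A,K)&:=\{y\in A\mid A\cap(y-\Int K)=\emptyset\}.
\end{align*}
Furthermore, $\WMax(A,K):=\WMin(A,-K)$.
\item We write $A\preceq^{(l)}_K B$ if $B\subseteq A+K$, and $A\preceq^{(u)}_K B$ if $A\subseteq B-K$. The strict relations $\prec^{(l)}_K$ and $\prec^{(u)}_K$ have $\Int K$ in place of $K$.
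\item $B$ is strongly $K$-compact if $B+K=A+K$ for some compact set $A\subseteq B$.
\end{enumerate}
\end{Definition}

By Zorn's lemma, a nonempty compact set has a minimal element \cite[Chapter 6]{JahnBook}.

\begin{Definition}
The mapping $F$ is called:
\begin{enumerate}
\item $\preceq^{(r)}_K$-convex, for $r\in\{l,u\}$, if $F(\lambda x_1+(1-\lambda)x_2)\preceq^{(r)}_K\lambda F(x_1)+(1-\lambda)F(x_2)$ whenever $x_1,x_2\in\dom F$ and $\lambda\in(0,1)$;
\item locally $l$-bounded at $\bx$ if, for some $\mu>0$ and all $x$ near $\bx$,
\[
\big(F(x)\cap(-\mu e+K)\cap(\mu e-K)\big)+K=F(x)+K;
\]
\item locally $u$-upper bounded at $\bx$ if $F(x)\subseteq\mu e-K$ for some $\mu>0$ and all $x$ near $\bx$;
\item locally Lipschitzian at $\bx$ if $F(x)\subseteq F(x')+\ell\|x-x'\|\B$ for some $\ell\ge0$ and all $x,x'$ near $\bx$;
\item closed at $\bx$ if $y_k\in F(x_k)$ and $(x_k,y_k)\to(\bx,\by)$ imply $\by\in F(\bx)$;
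\item inner semicompact at $\bx$ if, whenever $x_k\to\bx$, one can choose $y_k\in F(x_k)$ for large $k$ so that $(y_k)$ has a convergent subsequence.
\end{enumerate}
\end{Definition}

\begin{Definition}[\cite{Mor}]
Let $\Gamma$ be a subset of a Banach space $Z$. For $z\in\Gamma$ and $\epsilon\ge0$, put
\[
\hat N_\epsilon(z,\Gamma):=\Big\{z^*\in Z^*\ \Big|\ \limsup_{\Gamma\ni z'\to z}\frac{\langle z^*,z'-z\rangle}{\|z'-z\|}\le\epsilon\Big\}.
\]
The limiting normal cone $N(\bz,\Gamma)$ at $\bz\in\Gamma$ consists of the weak$^*$ limits of sequences $z_k^*\in\hat N_{\epsilon_k}(z_k,\Gamma)$ with $\Gamma\ni z_k\to\bz$ and $\epsilon_k\to0$. The coderivative of $F$ at $(\bx,\by)\in\gph F$ is
\[
D^*F(\bx,\by)(y^*):=\{x^*\in X^*\mid(x^*,-y^*)\in N((\bx,\by),\gph F)\},
\]
and $D^*F(\bx,\by)[H]$ is the union of these sets over $y^*\in H$.
\end{Definition}

The normal cone to a product is the product of the normal cones, and for a convex set it is the normal cone of convex analysis \cite[Propositions 1.2 and 1.5]{Mor}. We use $\partial$ only for the subdifferential of convex analysis. If a function $\varphi$ is locally Lipschitzian at $\bz$, its Clarke derivative and generalized gradient are
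\[
\varphi^\circ(\bz;d):=\limsup_{z\to\bz,\ t\downarrow0}\frac{\varphi(z+td)-\varphi(z)}{t},\qquad
\partial^\circ\varphi(\bz):=\{z^*\mid\langle z^*,\cdot\rangle\le\varphi^\circ(\bz;\cdot)\}.
\]

\begin{Proposition}[{\cite[Sections 2.1--2.3]{Clarke}}]\label{prop:clarke}
Let $\varphi$ and $\chi$ be locally Lipschitzian at $\bz$.
\begin{enumerate}
\item If $z_k\to\bz$ and $z_k^*\in\partial^\circ\varphi(z_k)$, then $(z_k^*)$ is bounded and its weak$^*$ cluster points lie in $\partial^\circ\varphi(\bz)$.
\item $\partial^\circ(-\varphi)(\bz)=-\partial^\circ\varphi(\bz)$ and $\partial^\circ(\varphi+\chi)(\bz)\subseteq\partial^\circ\varphi(\bz)+\partial^\circ\chi(\bz)$.
\end{enumerate}
Moreover, a real-valued convex function that is bounded above on an open ball is locally Lipschitzian there, and its generalized gradient is its subdifferential.
\end{Proposition}

Next, we recall the Gerstewitz functional $\Psi_e(y):=\inf\{t\in\R\mid y\in te-K\}$.

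\begin{Proposition}[{\cite[Section 5.2]{KTZ}}]\label{prop:psi}
$\Psi_e$ is finite, sublinear and Lipschitzian on $Y$, and $\Psi_e(y)\le\Psi_e(y')$ if $y'-y\in K$. Furthermore,
\[
\{\Psi_e\le0\}=-K,\qquad\{\Psi_e<0\}=-\Int K,\qquad\partial\Psi_e(0)=\{k^*\in K^*\mid\langle k^*,e\rangle=1\}.
\]
\end{Proposition}

Finite products of Asplund spaces are Asplund, and bounded sequences in the dual of an Asplund space have weak$^*$ convergent subsequences \cite[Section 2.2]{Mor}. Our last tool is Fabian's fuzzy sum rule, applied to a Lipschitzian function and an indicator function. It is usually stated with the Fr\'echet subdifferential of $\varphi$, which is contained in $\partial^\circ\varphi$.

\begin{Theorem}[{\cite[Theorem 2.33]{Mor}}]\label{thm:fuzzy}
Let $Z$ be Asplund, let $\Gamma\subseteq Z$ be locally closed around $\bz\in\Gamma$, and let $\varphi$ be locally Lipschitzian at $\bz$. If $\bz$ is a local minimizer of $\varphi$ on $\Gamma$, then for every $\epsilon>0$ there are $a\in Z$ and $b\in\Gamma$, both within distance $\epsilon$ of $\bz$, such that
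\[
0\in\partial^\circ\varphi(a)+\hat N_0(b,\Gamma)+\epsilon\B.
\]
\end{Theorem}

\section{Generalized Gradients of Marginal Functions}\label{sec:marginal}

We first pass to the limit in Theorem \ref{thm:fuzzy} along a sequence of minimizers.

\begin{Lemma}\label{lem:limit}
Let $Z$ be Asplund, let $\Gamma\subseteq Z$ be locally closed around $\bz\in\Gamma$, let $\varphi$ be locally Lipschitzian at $\bz$, and let $\rho:Z\to\R$ be continuous and sublinear. Suppose that $z_k\to\bz$, where $z_k$ is a local minimizer of $\varphi+\rho(\cdot-z_k)$ on $\Gamma$. Then
\[
0\in\partial^\circ\varphi(\bz)+\partial\rho(0)+N(\bz,\Gamma).
\]
\end{Lemma}

\begin{proof}
By sublinearity, every subgradient of $\rho$ belongs to $\partial\rho(0)$. Hence, for large $k$, Theorem \ref{thm:fuzzy} at $z_k$ with $\epsilon=1/k$ and Proposition \ref{prop:clarke} (ii) give points $a_k,b_k\to\bz$ and
\[
a_k^*\in\partial^\circ\varphi(a_k),\qquad r_k^*\in\partial\rho(0),\qquad b_k^*\in\hat N_0(b_k,\Gamma),\qquad\|a_k^*+r_k^*+b_k^*\|\to0.
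\]
The sequences $(a_k^*)$ and $(r_k^*)$ are bounded. Along a subsequence they converge weak$^*$ to some $a^*\in\partial^\circ\varphi(\bz)$ and $r^*\in\partial\rho(0)$. Then $b_k^*$ converges weak$^*$ to $-a^*-r^*$, which therefore lies in $N(\bz,\Gamma)$.
\end{proof}

\begin{Lemma}\label{lem:marginal}
Let $Z$ and $V$ be Asplund, let $U$ be an open neighborhood of $\bu\in Z$, let $\varphi:U\times V\to\R$ be Lipschitzian, and let $\Phi:Z\rightrightarrows V$. For $u\in U$, put
\[
p(u):=\inf_{v\in\Phi(u)}\varphi(u,v),\qquad S(u):=\{v\in\Phi(u)\mid\varphi(u,v)=p(u)\}.
\]
Suppose that $p$ is Lipschitzian on $U$, that $\Phi$ is closed at $\bu$, that $S$ is inner semicompact at $\bu$, and that $\gph\Phi$ is locally closed around each point of $\{\bu\}\times S(\bu)$. Then $\partial^\circ p(\bu)\subseteq\cco A$, where
\[
A:=\bigcup_{\bv\in S(\bu)}\big\{u^*\in Z^*\mid(u^*,0)\in\partial^\circ\varphi(\bu,\bv)+N((\bu,\bv),\gph\Phi)\big\}.
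\]
\end{Lemma}

\begin{proof}
Fix $d\in Z$ and $c<p^\circ(\bu;d)$. By \eqref{eq:HB}, it suffices to find $u^*\in A$ with $\langle u^*,d\rangle\ge c$.

Choose $u_k\to\bu$ and $t_k\downarrow0$ with $p(u_k+t_kd)-ct_k>p(u_k)$. Let $s_k$ minimize $s\mapsto p(u_k+sd)-cs$ over $[0,t_k]$. Then $s_k<t_k$, so the points $w_k:=u_k+s_kd\to\bu$ satisfy
\[
p(w_k+sd)-cs\ge p(w_k)\quad\text{for all small }s\ge0.
\]
After passing to a subsequence, there are $v_k\in S(w_k)$ converging to some $\bv$. Since $\Phi$ is closed at $\bu$ and $\varphi,p$ are continuous, $\bv\in S(\bu)$.

Let $L$ be a Lipschitz constant of $p$. For $(u,v)\in\gph\Phi$ with $u\in U$ and for small $s\ge0$, the inequality $\varphi(u,v)\ge p(u)$ gives
\[
\varphi(u,v)+L\|u-w_k-sd\|-cs\ \ge\ p(w_k+sd)-cs\ \ge\ p(w_k)=\varphi(w_k,v_k).
\]
Thus Lemma \ref{lem:limit} applies in $Z\times V\times\R$ with
\[
\Gamma:=\gph\Phi\times[0,\infty),\qquad z_k:=(w_k,v_k,0),\qquad\rho(u,v,s):=L\|u-sd\|-cs.
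\]
As $\rho$ does not depend on $v$ and $\varphi$ does not depend on $s$, it yields $(-u^*,0,\gamma)\in\partial\rho(0)$ with
\[
(u^*,0)\in\partial^\circ\varphi(\bu,\bv)+N((\bu,\bv),\gph\Phi),\qquad-\gamma\in N(0,[0,\infty)).
\]
Hence $u^*\in A$ and $\gamma\ge0$. Finally, $-\langle u^*,d\rangle+\gamma\le\rho(d,0,1)=-c$, so $\langle u^*,d\rangle\ge c$.
\end{proof}

\section{A Fermat Rule for Pairs of Set-Valued Mappings}\label{sec:pairs}

In this section we allow both sides of the inclusion $P(x)\subseteq Q(x)+\Int K$ to move with $x$.

\begin{Assumption}\label{ass:2}
$X$ and $Y$ are Asplund, and the mappings $P,Q:X\rightrightarrows Y$ have the following properties:
\begin{enumerate}
\item $P(\bx)=Q(\bx)=:M$ and $W:=\WMin(M,K)\neq\emptyset$;
\item $P$ and $Q$ are closed at $\bx$, and their graphs are locally closed around each point of $\{\bx\}\times W$;
\item $Q$ is locally Lipschitzian at $\bx$.
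\end{enumerate}
\end{Assumption}

To such a pair we associate the functionals
\[
g(x,y):=\inf_{z\in Q(x)}\Psi_e(z-y),\qquad f(x):=\sup_{y\in P(x)}g(x,y).
\]
Let $S^1(x,y)\subseteq Q(x)$ and $S^2(x)\subseteq P(x)$ be the sets on which the infimum and the supremum are attained. By Proposition \ref{prop:psi},
\begin{equation}\label{eq:sign}
g(x,y)\ge0\iff y\notin Q(x)+\Int K.
\end{equation}

\begin{Lemma}\label{lem:basic}
Under Assumption \ref{ass:2}:
\begin{enumerate}
\item $f(\bx)=0$, $S^2(\bx)=W$, and $S^1(\bx,\by)=M\cap(\by-\bd K)\subseteq W$ for every $\by\in W$.
\item $g$ is Lipschitzian on $U\times Y$ for some neighborhood $U$ of $\bx$. If $P$ is locally Lipschitzian at $\bx$, so is $f$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For $y\in M$ we have $g(\bx,y)\le\Psi_e(0)=0$, and by \eqref{eq:sign} equality holds exactly when $y\in W$. This gives the first two claims. For $\by\in W$ it also gives $S^1(\bx,\by)=\{z\in M\mid\Psi_e(z-\by)=0\}=M\cap(\by-\bd K)$. A point $z$ of this set satisfies $z-\Int K\subseteq\by-\Int K$, so it lies in $W$.

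(ii) Let $\kappa$ and $\ell$ be Lipschitz constants of $\Psi_e$ on $Y$ and of $Q$ on a neighborhood $U$ of $\bx$. For $x,x'\in U$, each point of $Q(x')$ is within $\ell\|x-x'\|$ of a point of $Q(x)$. Therefore
\[
g(x,y)\le g(x',y')+\kappa\big(\ell\|x-x'\|+\|y-y'\|\big)\qquad(y,y'\in Y).
\]
Since $g$ vanishes on $\{\bx\}\times W$, it is finite and Lipschitzian on $U\times Y$. If $P$ has Lipschitz constant $\ell'$ near $\bx$, we obtain in the same way $f(x')\le f(x)+\kappa(\ell+\ell')\|x-x'\|$ for $x,x'$ near $\bx$. Together with $f(\bx)=0$, this proves the last claim.
\end{proof}

We now apply Lemma \ref{lem:marginal} once to the supremum and once to the infimum.

\begin{Theorem}\label{thm:pair}
Under Assumption \ref{ass:2}:
\begin{enumerate}
\item Suppose that $f$ is locally Lipschitzian at $\bx$, that $S^2$ is inner semicompact at $\bx$, and that
\begin{equation}\label{eq:noninclusion}
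P(x)\not\subseteq Q(x)+\Int K\quad\text{for all }x\in\Omega\setminus\{\bx\}\text{ near }\bx.
\end{equation}
Then
\begin{equation}\label{eq:outer}
0\in\cco\Big(\bigcup_{\by\in W}\big\{x^*\mid(x^*,0)\in\partial^\circ g(\bx,\by)-N((\bx,\by),\gph P)\big\}\Big)+N(\bx,\Omega).
\end{equation}
\item If $\by\in W$ and $S^1$ is inner semicompact at $(\bx,\by)$, then
\begin{equation}\label{eq:inner}
\partial^\circ g(\bx,\by)\subseteq\cco\Bigg(\bigcup_{\substack{\bz\in M\cap(\by-\bd K)\\ z^*\in\partial\Psi_e(\bz-\by)}}D^*Q(\bx,\bz)(z^*)\times\{-z^*\}\Bigg).
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{proof}
In both parts, the hypotheses of Lemma \ref{lem:marginal} that are not assumed explicitly follow from Assumption \ref{ass:2} (ii) and Lemma \ref{lem:basic}.

(i) By \eqref{eq:sign} and \eqref{eq:noninclusion}, $f(x)\ge0=f(\bx)$ for $x\in\Omega$ near $\bx$. Lemma \ref{lem:limit} with $\rho=0$ and $z_k=\bx$ gives $0\in\partial^\circ f(\bx)+N(\bx,\Omega)$. Now apply Lemma \ref{lem:marginal} with $p=-f$, $\varphi=-g$ and $\Phi=P$, and multiply the resulting inclusion by $-1$. By Proposition \ref{prop:clarke} (ii), this shows that $\partial^\circ f(\bx)$ lies in the closed convex hull in \eqref{eq:outer}.

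(ii) Apply Lemma \ref{lem:marginal} with $p=g$, $\Phi(x,y)=Q(x)$ and the convex function $\varphi(x,y,z)=\Psi_e(z-y)$. For $\bz\in S^1(\bx,\by)=M\cap(\by-\bd K)$ we have
\begin{align*}
\partial^\circ\varphi(\bx,\by,\bz)&=\{(0,-z^*,z^*)\mid z^*\in\partial\Psi_e(\bz-\by)\},\\
N((\bx,\by,\bz),\gph\Phi)&=\{(x^*,0,v^*)\mid(x^*,v^*)\in N((\bx,\bz),\gph Q)\}.
\end{align*}
The sum of two such elements has last component zero exactly when $v^*=-z^*$. Its first two components are then $(x^*,-z^*)$ with $x^*\in D^*Q(\bx,\bz)(z^*)$.
\end{proof}

\section{Separation in the Convex Case of the Lower Less Relation}\label{sec:convex}

Here $X$ and $Y$ are arbitrary Banach spaces. We consider the set
\[
\Lambda:=\bigcup_{\by\in\Min(F(\bx),K)}D^*\EF(\bx,\by)[\partial\Psi_e(0)].
\]
If $F$ is $\preceq^{(l)}_K$-convex, then $\epi F$ is convex, and $x^*\in D^*\EF(\bx,\by)(k^*)$ means that
\begin{equation}\label{eq:convexcod}
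\forall\,(x,y)\in\epi F:\quad\langle x^*,x-\bx\rangle\le\langle k^*,y-\by\rangle.
\end{equation}

\begin{Lemma}\label{lem:convex}
Suppose that $F$ is $\preceq^{(l)}_K$-convex and locally $l$-bounded at $\bx$, and that $F(\bx)$ is strongly $K$-compact. Let $u\in X$ and $x_t:=\bx+t(u-\bx)$.
\begin{enumerate}
\item If $F(x_t)\nprec^{(l)}_KF(\bx)$ for all small $t>0$, then $\langle x^*,u-\bx\rangle\ge0$ for some $x^*\in\Lambda$.
\item $\Lambda$ is nonempty and bounded.
\item If $F(u)\prec^{(l)}_KF(\bx)$, then $\sigma_\Lambda(u-\bx)<0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix a compact set $A\subseteq F(\bx)$ with $A+K=F(\bx)+K$. Since $F$ is locally $l$-bounded at $\bx\in\Int\dom F$, there are $\delta,\mu>0$ with
\begin{equation}\label{eq:box}
(\bx+\delta\B)\times(\mu e+K)\subseteq\epi F,\qquad F(\bx)\subseteq-\mu e+K.
\end{equation}

(i) For $t\in(0,1]$, the set $O_t:=F(x_t)+\Int K$ is open and $O_t+K=O_t$. The compact set $A\setminus O_t$ is nonempty for small $t$, since otherwise $F(\bx)\subseteq A+K\subseteq O_t$. These compact sets shrink as $t\downarrow0$. Indeed, let $y\in A\cap O_t$ and $0<s<t$. Then $(\bx,y)$ and $(x_t,y-\epsilon e)$ lie in $\epi F$ for some $\epsilon>0$. By convexity so does $(x_s,y-\frac st\epsilon e)$, and hence $y\in O_s$.

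It follows that $A_0:=\bigcap_{0<t\le1}(A\setminus O_t)$ is nonempty and compact. Choose $\by\in\Min(A_0,K)$. If $z\in F(\bx)\cap(\by-K)$, take $a\in A\cap(z-K)$. Since $O_t+K=O_t$, we have $a\in A_0$. Hence $a=\by$, and $z=\by$ because $K$ is pointed. Thus $\by\in\Min(F(\bx),K)$.

As $\by$ lies in no $O_t$, the segment $\{(x_t,\by)\mid0<t\le1\}$ misses the interior of $\epi F$, which is nonempty by \eqref{eq:box}. Separation gives $(x^*,k^*)\neq0$ with
\[
\langle x^*,x-x_t\rangle\le\langle k^*,y-\by\rangle\qquad\text{for all }(x,y)\in\epi F,\ t\in(0,1].
\]
The choice $(x,y)=(\bx,\by)$, $t=1$ gives $\langle x^*,u-\bx\rangle\ge0$, and letting $t\downarrow0$ gives \eqref{eq:convexcod}. Since $\{\bx\}\times(\by+K)\subseteq\epi F$, we get $k^*\in K^*$. If $k^*=0$, then \eqref{eq:convexcod} and \eqref{eq:box} would force $x^*=0$. Hence $\langle k^*,e\rangle>0$, and $x^*/\langle k^*,e\rangle$ is the required element of $\Lambda$.

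(ii) A minimal element of $A$ does not lie in $A+\Int K=F(\bx)+\Int K$. So (i) applies to $u=\bx$, and $\Lambda\neq\emptyset$. For $x^*\in\Lambda$, taking $y=\mu e$ in \eqref{eq:convexcod} and using \eqref{eq:box} gives $\delta\|x^*\|\le2\mu$.

(iii) The open sets $F(u)+\epsilon e+\Int K$, $\epsilon>0$, grow as $\epsilon\downarrow0$ and cover $A$. One of them therefore contains $A$, and hence $F(\bx)$. For this $\epsilon$ we may take $(x,y)=(u,\by-\epsilon e)$ in \eqref{eq:convexcod}, which gives $\langle x^*,u-\bx\rangle\le-\epsilon$ for all $x^*\in\Lambda$.
\end{proof}

\section{Optimality Conditions for Set Optimization Problems}\label{sec:opt}

We now turn to the problem
\begin{equation}\label{eq:SOP}
\min_{x\in\Omega}\ F(x).\tag{$\mathcal{SOP}$}
\end{equation}
The solution concept and the solution maps below are those of \cite{BQTT}.

\begin{Definition}
Let $r\in\{l,u\}$. The point $\bx$ is a $\preceq^{(r)}_K$-weakly minimal solution of \eqref{eq:SOP} if no $x\in\Omega\setminus\{\bx\}$ satisfies $F(x)\prec^{(r)}_KF(\bx)$. It is a local one if no such $x$ exists in some neighborhood of $\bx$.
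\end{Definition}

\begin{Definition}
Consider the functionals
\begin{align*}
g_l(x,y)&:=\inf_{z\in F(x)}\Psi_e(z-y),&f_l(x)&:=\sup_{y\in F(\bx)}g_l(x,y),\\
g_u(y)&:=\inf_{z\in F(\bx)}\Psi_e(y-z),&f_u(x)&:=\sup_{y\in F(x)}g_u(y).
\end{align*}
The sets on which the two infima are attained are denoted by $S^{l,1}_F(x,y)$ and $S^{u,1}_F(y)$, and those on which the two suprema are attained by $S^{l,2}_F(x)$ and $S^{u,2}_F(x)$. Replacing $F$ by $\HF$, which changes neither $g_u$ nor $f_u$, defines $S^{u,2}_{\HF}$.
\end{Definition}

We begin with the lower less relation, that is, with \cite[Theorem 6.5]{BQTT}.

\begin{Theorem}\label{thm:lower}
Under Assumption \ref{ass:1}:
\begin{enumerate}
\item Let $\Omega$ be convex, let $F$ be $\preceq^{(l)}_K$-convex and locally $l$-bounded at $\bx$, and let $F(\bx)$ be strongly $K$-compact. If $\bx$ is a local $\preceq^{(l)}_K$-weakly minimal solution of \eqref{eq:SOP}, then
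\begin{equation}\label{eq:lowerconvex}
0\in\cco\Big(\bigcup_{\by\in\Min(F(\bx),K)}D^*\EF(\bx,\by)[\partial\Psi_e(0)]\Big)+N(\bx,\Omega).
\end{equation}
Conversely, \eqref{eq:lowerconvex} implies that $\bx$ is a $\preceq^{(l)}_K$-weakly minimal solution.

\item Let $X$ and $Y$ be Asplund, and suppose that:
\begin{enumerate}[label=(\alph*)]
\item $F$ is locally Lipschitzian and closed at $\bx$;
\item $W:=\WMin(F(\bx),K)\neq\emptyset$, and $\gph F$ is locally closed around each point of $\{\bx\}\times W$;
\item $S^{l,1}_F$ is inner semicompact at each point of $\{\bx\}\times W$, and $S^{l,2}_F$ at $\bx$.
\end{enumerate}
If $\bx$ is a local $\preceq^{(l)}_K$-weakly minimal solution of \eqref{eq:SOP}, then
\begin{equation}\label{eq:lowerlip}
0\in\cco\Big(\bigcup_{\by\in W}\big\{x^*\mid\exists\,y^*\in N(\by,F(\bx)):(x^*,y^*)\in G_{(\bx,\by)}\big\}\Big)+N(\bx,\Omega),
\end{equation}
where
\[
G_{(\bx,\by)}:=\cco\Bigg(\bigcup_{\substack{\bz\in F(\bx)\cap(\by-\bd K)\\ z^*\in\partial\Psi_e(\bz-\by)}}D^*F(\bx,\bz)(z^*)\times\{-z^*\}\Bigg).
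\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) By Lemma \ref{lem:convex} (ii), the function $\sigma_\Lambda(\cdot-\bx)$ is convex and continuous. By \eqref{eq:HB}, its subdifferential at $\bx$ is $\cco\Lambda$. The optimality criterion of convex programming thus shows that \eqref{eq:lowerconvex} holds if and only if $\bx$ minimizes this function on $\Omega$, that is,
\[
\forall\,u\in\Omega:\quad\sigma_\Lambda(u-\bx)\ge0.
\]
Since $\Omega$ is convex, local weak minimality implies this inequality by Lemma \ref{lem:convex} (i). In turn, the inequality implies weak minimality by Lemma \ref{lem:convex} (iii).

(ii) Take $P(x):=F(\bx)$ and $Q:=F$. The set $F(\bx)$ is closed by (a), so Assumption \ref{ass:2} holds. We have $S^1=S^{l,1}_F$ and $S^2=S^{l,2}_F$, and $f$ is locally Lipschitzian at $\bx$ by Lemma \ref{lem:basic}. Condition \eqref{eq:noninclusion} is the local weak minimality of $\bx$. Hence both parts of Theorem \ref{thm:pair} apply. Inclusion \eqref{eq:inner} reads $\partial^\circ g(\bx,\by)\subseteq G_{(\bx,\by)}$, and $N((\bx,\by),\gph P)=\{0\}\times N(\by,F(\bx))$. Substituting both into \eqref{eq:outer} gives \eqref{eq:lowerlip}.
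\end{proof}

Keeping the other mapping constant and reversing the cone gives \cite[Theorem 6.6]{BQTT}.

\begin{Theorem}\label{thm:upper}
Under Assumption \ref{ass:1}, let $X$ and $Y$ be Asplund and let $\bx$ be a local $\preceq^{(u)}_K$-weakly minimal solution of \eqref{eq:SOP}.
\begin{enumerate}
\item Suppose that:
\begin{enumerate}[label=(\alph*)]
\item $F$ is $\preceq^{(u)}_K$-convex and locally $u$-upper bounded at $\bx$, the set $\HF(\bx)$ is convex, and $\HF$ is closed at $\bx$;
\item $W:=\WMax(\HF(\bx),K)\neq\emptyset$, and $\gph\HF$ is locally closed around each point of $\{\bx\}\times W$;
\item $S^{u,2}_{\HF}$ is inner semicompact at $\bx$.
\end{enumerate}
Then
\[
0\in-\cco\Big(\bigcup_{\by\in W}D^*\HF(\bx,\by)\big[-\big(\partial\Psi_e(0)\cap N(\by,\HF(\bx))\big)\big]\Big)+N(\bx,\Omega).
\]

\item Suppose that:
\begin{enumerate}[label=(\alph*)]
\item $F$ is locally Lipschitzian and closed at $\bx$;
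\item $W:=\WMax(F(\bx),K)\neq\emptyset$, and $\gph F$ is locally closed around each point of $\{\bx\}\times W$;
\item $S^{u,1}_F$ is inner semicompact at each point of $W$, and $S^{u,2}_F$ at $\bx$.
\end{enumerate}
Then
\[
0\in-\cco\Big(\bigcup_{\by\in W}D^*F(\bx,\by)\big[H_{(\bx,\by)}\big]\Big)+N(\bx,\Omega),
\]
where
\[
H_{(\bx,\by)}:=-\cco\Big(\bigcup_{\bz\in F(\bx)\cap(\by+\bd K)}\partial\Psi_e(\by-\bz)\cap N(\bz,F(\bx))\Big).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
We use Section \ref{sec:pairs} with $(-K,-e)$ in place of $(K,e)$. This replaces $\Psi_e$ by $\Psi_e(-\,\cdot)$ and weakly minimal elements by weakly maximal ones. Take $P:=\HF$ in (i) and $P:=F$ in (ii), and let $Q$ be constant with the closed value $M:=P(\bx)$. Then Assumption \ref{ass:2} holds, and
\[
g(x,y)=g_u(y)=\inf_{z\in M}\Psi_e(y-z),\qquad S^2=S^{u,2}_P.
\]
The inclusion $P(x)\subseteq M-\Int K$ is equivalent to $F(x)\prec^{(u)}_KF(\bx)$, so \eqref{eq:noninclusion} holds for the cone $-K$. Moreover, $\partial^\circ g(\bx,\by)=\{0\}\times\partial^\circ g_u(\by)$. If $f$ is locally Lipschitzian at $\bx$, then \eqref{eq:outer} therefore holds and reads
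\begin{equation}\label{eq:upperouter}
0\in-\cco\Big(\bigcup_{\by\in W}D^*P(\bx,\by)\big[-\partial^\circ g_u(\by)\big]\Big)+N(\bx,\Omega).
\end{equation}
It remains to check the Lipschitz property and to estimate $\partial^\circ g_u(\by)$ for $\by\in W$.

(i) The function $g_u$ is Lipschitzian by Lemma \ref{lem:basic}, and it is convex because $M$ and $\Psi_e$ are. On a small open ball around $\bx$ we have $\emptyset\neq P(x)\subseteq\mu e-K$ and
\[
P(\lambda x_1+(1-\lambda)x_2)\subseteq\lambda P(x_1)+(1-\lambda)P(x_2)\qquad(0<\lambda<1).
\]
Hence $f(x)=\sup_{y\in P(x)}g_u(y)$ is convex on this ball, and $-\infty<f\le\Psi_e(\mu e-\by)$ there. By Proposition \ref{prop:clarke}, $f$ is locally Lipschitzian at $\bx$. Now let $y^*\in\partial^\circ g_u(\by)=\partial g_u(\by)$. Since $g_u(\by)=0$,
\[
\forall\,y\in Y:\quad\langle y^*,y-\by\rangle\le g_u(y)\le\Psi_e(y-\by).
\]
This gives $y^*\in\partial\Psi_e(0)$. As $g_u\le0$ on $M$, it also gives $y^*\in N(\by,M)$. The claim follows from \eqref{eq:upperouter}.

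(ii) Here $f$ is locally Lipschitzian at $\bx$ by Lemma \ref{lem:basic}, and $S^1(x,y)=S^{u,1}_F(y)$, so \eqref{eq:inner} applies. Its union now runs over $\bz\in M\cap(\by+\bd K)$ and $-z^*\in\partial\Psi_e(\by-\bz)$. Since $Q$ is constant, $D^*Q(\bx,\bz)(z^*)$ equals $\{0\}$ if $-z^*\in N(\bz,M)$ and is empty otherwise. Thus $\partial^\circ g_u(\by)\subseteq-H_{(\bx,\by)}$, and \eqref{eq:upperouter} gives the claim.
\end{proof}

\begin{Remark}
The hypotheses in parts (ii) are those of \cite[Theorems 4.8 and 5.3]{BQTT}. Parts (i) assume slightly less than \cite{BQTT}. There, the sufficiency of \eqref{eq:lowerconvex} is proved when $F(x)$ is strongly $K$-compact for every $x\in\Omega$, and Theorem \ref{thm:upper} (i) is proved when $\HF(x)$ is convex for every $x$ near $\bx$. We have used each of these properties only at $\bx$.
\end{Remark}

Each of the two applications of Lemma \ref{lem:marginal} introduces a convex hull. The outer one cannot be omitted, by \cite[Example 6.8]{BQTT}. The next example shows that the inner one in \eqref{eq:lowerlip} cannot be omitted either.

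\begin{Example}
Let $X=\R$, $Y=\R^2$, $K=\R^2_+$, $e=(1,1)$, $a=(1,-1)$, $\Omega=[0,\frac12]$, $\bx=0$, and
\[
F(x):=\big\{sa-\tfrac x2e\ \big|\ (x,s)\in\Theta\big\},\qquad\Theta:=\{(x,s)\in\R^2\mid x\le|s|\le1\}.
\]
The graph of $F$ is closed, and near $0$ the mapping is Lipschitzian with uniformly bounded compact values. Hence the hypotheses of Theorem \ref{thm:lower} (ii) hold. Here $W=F(0)$, and $F(0)\cap(\by-\bd K)=\{\by\}$ for $\by\in W$. For $x\in\Omega$, every point of $F(x)$ has a coordinate $|s|-\frac x2\ge0$. So $0\in F(0)\setminus(F(x)+\Int K)$, and $\bx$ is $\preceq^{(l)}_K$-weakly minimal.

The graph of $F$ is the image of $\Theta$ under an injective linear map. For $z^*\in\partial\Psi_e(0)$, this gives
\[
x^*\in D^*F(0,sa)(z^*)\iff\big(x^*+\tfrac12,\,-\langle z^*,a\rangle\big)\in N((0,s),\Theta).
\]
If $s\neq0$, this forces $x^*=-\frac12$. If $s=0$, the normal cone is $\{(|\tau|,\tau)\mid\tau\in\R\}$, so $x^*=|\langle z^*,a\rangle|-\frac12$. In the latter case, the requirement $-z^*\in N(0,F(0))=\R e$ again leaves only $x^*=-\frac12$.

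Without the hull in $G_{(\bx,\by)}$, the right-hand side of \eqref{eq:lowerlip} would thus be $(-\infty,-\frac12]$, which does not contain $0$. With the hull, averaging over $z^*=(1,0)$ and $z^*=(0,1)$ gives $(\frac12,-\frac12e)\in G_{(0,0)}$, and \eqref{eq:lowerlip} holds.
\end{Example}

\section{Conclusions}\label{sec:concl}

We have proved all four optimality conditions of \cite{BQTT}. Three of them follow from one rule for pairs of set-valued mappings, which rests on a minimization over an interval and the fuzzy sum rule. The fourth follows, together with its converse, from compactness and separation. The exact subdifferential formulas that \cite{BQTT} establishes along the way in the convex case are not needed, and we have not reproved them.

Inner semicompactness enters the argument at a single point, the choice of the convergent sequence $(v_k)$ in Lemma \ref{lem:marginal}. This step is the natural place to look for weaker compactness assumptions.

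\begin{thebibliography}{99}

\bibitem{AO}
T.~Amahroq and A.~Oussarhan, \emph{Lagrange multiplier rules for weakly minimal solutions of compact-valued set optimization problems}, Asia-Pac. J. Oper. Res., 36 (2019).

\bibitem{BQTdescent}
G.~Bouza, E.~Quintana, and C.~Tammer, \emph{A steepest descent method for set optimization problems with set-valued mappings of finite cardinality}, arXiv:2107.12122, 2021.

\bibitem{BQTmarginal}
G.~Bouza, E.~Quintana, and C.~Tammer, \emph{On Clarke's subdifferential of marginal functions}, arXiv:2107.12756, 2021.

\bibitem{BQTT}
G.~Bouza, E.~Quintana, C.~Tammer, and V.~A. Tuan, \emph{The Fermat rule for set optimization problems with Lipschitzian set-valued mappings}, arXiv:2107.12084, 2021.

\bibitem{Clarke}
F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{DMZ}
S.~Dempe, B.~S. Mordukhovich, and A.~B. Zemkoho, \emph{Necessary optimality conditions in pessimistic bilevel programming}, Optimization, 63 (2014), pp.~505--533.

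\bibitem{DF}
M.~Durea and E.-A. Florea, \emph{Subdifferential calculus and ideal solutions for set optimization problems}, arXiv:2311.15644, 2023.

\bibitem{Ha}
T.~X.~D. Ha, \emph{A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization}, Optimization, 67 (2018), pp.~1031--1050.

\bibitem{HR}
E.~Hern\'andez and L.~Rodr\'iguez-Mar\'in, \emph{Nonconvex scalarization in set optimization with set-valued maps}, J. Math. Anal. Appl., 325 (2007), pp.~1--18.

\bibitem{JahnBook}
J.~Jahn, \emph{Vector Optimization: Theory, Applications, and Extensions}, 2nd ed., Springer, Berlin, 2011.

\bibitem{Jahn2015}
J.~Jahn, \emph{Directional derivatives in set optimization with the set less order relation}, Taiwanese J. Math., 19 (2015), pp.~737--757.

\bibitem{KTZ}
A.~A. Khan, C.~Tammer, and C.~Z\u{a}linescu, \emph{Set-valued Optimization: An Introduction with Applications}, Springer, Berlin, 2015.

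\bibitem{Kuroiwa}
D.~Kuroiwa, \emph{On set-valued optimization}, Nonlinear Anal., 47 (2001), pp.~1395--1400.

\bibitem{Mor}
B.~S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{Zagrodny}
D.~Zagrodny, \emph{Approximate mean value theorem for upper subderivatives}, Nonlinear Anal., 12 (1988), pp.~1413--1428.

\end{thebibliography}

\end{document}
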